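# Compressibility of Heavy-Tail i.i.d. Sequences: A Short Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amini, Unser, and Marvasti proved that an i.i.d. sequence is $\ell_1$-compressible when its distribution is attracted to a stable law of index $\alpha<1$. We derive this theorem in a few lines from the hard-thresholding identity, which merges the number of retained terms and the fraction of lost energy into one sum. The proof needs neither the asymptotics of order statistics nor a law of large numbers. Under the same hypothesis, the identity gives an explicit bound, independent of the length of the sequence, on the number of terms that preserve a fraction $r<1$ of the energy with probability at least $\delta<1$. Together with the strong law, it also recovers the known criterion that a nonzero i.i.d. sequence is $\ell_p$-compressible exactly when its $p$th absolute moment is infinite.**

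***Index Terms*—Best $k$-term approximation, compressible distribution, hard thresholding, regular variation.**

## I. Introduction

Recovery guarantees in compressed sensing are useful when a few entries of a signal carry most of its energy. For deterministic sequences, this property is usually expressed by a decay rate. Stochastic models need a different formulation, since a nonzero sequence of independent and identically distributed (i.i.d.) variables does not decay.

An early proposal, based on expected order statistics, is due to Cevher [1]. Amini, Unser, and Marvasti [2] then called a distribution $\ell_p$-compressible when $o(n)$ out of $n$ samples retain almost all of the $\ell_p$-norm with high probability. They showed that a finite exponential moment rules out $\ell_1$-compressibility [2, Th. 1]. Their main result [2, Th. 3] is that every distribution attracted to a stable law of index $\alpha<1$ is $\ell_1$-compressible. Its proof invokes the limit theorem of LePage, Woodroofe, and Zinn [3], followed by two lemmas on sums of exponential variables. It ends with a conclusion stronger than the stated one: a number of terms independent of $n$ is enough [2, eq. (40)].

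Other work identified the moments as the deciding factor. Gribonval, Cevher, and Davies [4, Prop. 1] used a form of Wald's lemma for order statistics to find the almost sure limit of the relative error when a fixed fraction of the terms is kept, assuming a continuous and strictly increasing distribution function. The limit is zero when the $p$th moment is infinite. Silva and Derpich [5] established the moment criterion for stationary ergodic sequences. Both works rely on strong limit theorems, and these results do not bound the number of terms independently of $n$.

In this paper, we keep the terms whose modulus exceeds the sample average. The fraction of terms kept, plus the fraction of energy lost, is then exactly

$$\sum_{i=1}^n\min\left(\frac1n,\ \frac{|x_i|}{|x_1|+\dots+|x_n|}\right).$$

By symmetry, the expectation of this sum is that of one bounded variable, and the main theorem of [2] follows by bounded convergence. The complete argument consists of Lemmas 1 and 2 and the proof of Theorem 2. The same expectation proves incompressibility when the mean modulus is finite and positive (Theorem 1). A different threshold gives the stronger conclusion of [2] with an explicit bound (Theorem 3). No result of [2]–[5] is used.

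## II. Finite Deterministic Sequences

Compression involves two competing quantities: the number of terms kept and the energy discarded. We first combine them for a fixed sequence.

### A. Definitions and Notations

*Definition 1:* For scalars $a_1,\dots,a_n$, $p>0$, and $0\le k\le n$, let $\sigma_p(k)$ be the $\ell_p$-(quasi)norm of the $k$ terms of largest modulus, with $\sigma_p(0)=0$.

*Definition 2:* The *share* of the $i$th term is $w_i=|a_i|/\sigma_1(n)$; all shares of the zero sequence are set to $0$. The *loss* $e(k)$ is the sum of the shares that remain after the $k$ largest are removed, with $e(k)=0$ for $k\ge n$. For $\tau>0$, we put

$$H(\tau)=\sum_{i=1}^n\min(\tau,w_i). \tag{1}$$

The loss is nonincreasing in $k$ and lies in $[0,1]$. For $0\le r\le1$, the condition $\sigma_1(k)\ge r\sigma_1(n)$ is equivalent to $e(k)\le1-r$.

### B. Results

The next identity is the classical one behind hard thresholding; see, e.g., the ideal risk in [6].

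*Lemma 1:* For every $\tau>0$,

$$H(\tau)=\min_{0\le k\le n}\{k\tau+e(k)\}. \tag{2}$$

*Proof:* Minimize $\tau|A|+\sum_{i\notin A}w_i$ over all $A\subseteq\{1,\dots,n\}$. Deciding separately for each index gives the left side. Minimizing first over the sets of size $k$ gives the right side. ∎

## III. Compressibility of i.i.d. Sequences

We now apply these notions to independent copies $x_1,\dots,x_n$ of a random variable $x$ with $P(x\ne0)>0$. We do not assume that $x$ has a density.

### A. Definitions and Notations

We write $y_i=|x_i|$, $S_n=y_1+\dots+y_n$, and $G(t)=P(|x|>t)$. Expectation is denoted by $\mathcal E$. The dependence of $w_i$, $e$, and $H$ on $n$ is left implicit.

*Definition 3 ([2]):* Let

$$\tilde\kappa_p(r,\delta,n)=\min\big\{k \;\big|\; P\big(\sigma_p(k)\ge r\,\sigma_p(n)\big)\ge\delta\big\}. \tag{3}$$

The distribution of $x$ is *$\ell_p$-compressible* if $\tilde\kappa_p(r,\delta,n)/n\to0$ as $n\to\infty$, for all $r,\delta\in[0,1)$.

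The number $\tilde\kappa_p(r,\delta,n)$ for $x$ equals $\tilde\kappa_1(r^p,\delta,n)$ for $|x|^p$, so it suffices to treat $p=1$. Since the shares are identically distributed,

$$\mathcal E\{H(\tau)\}=n\,\mathcal E\{\min(\tau,w_1)\}. \tag{4}$$

*Lemma 2:* Let $r,\delta\in[0,1)$, $\tau>0$, and $0<\epsilon\le1-r$. If $\mathcal E\{H(\tau)\}\le(1-\delta)\epsilon$, then $\tilde\kappa_1(r,\delta,n)\le\epsilon/\tau$.

*Proof:* By Markov's inequality, $H(\tau)\le\epsilon$ with probability at least $\delta$. On this event, (2) provides some $k\le\epsilon/\tau$ with $e(k)\le\epsilon$. Hence, $e(\lfloor\epsilon/\tau\rfloor)\le1-r$. ∎

### B. Main Results

We begin with the negative result, which contains [2, Th. 1]. It uses the strong law of large numbers: $S_n/n\to\mathcal E\{|x|\}$ almost surely, whether this mean is finite or infinite [7, Sec. 2.4]. Theorems 2 and 3 depend neither on this result nor on the strong law.

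*Theorem 1:* If $\mu=\mathcal E\{|x|\}$ satisfies $0<\mu<\infty$, then the distribution of $x$ is not $\ell_1$-compressible.

*Proof:* We have $nw_1\to y_1/\mu$ almost surely. By (4) and bounded convergence,

$$\mathcal E\{H(1/n)\}\to h=\mathcal E\{\min(1,y_1/\mu)\}\in(0,1]. \tag{5}$$

Take $r=\delta=1-h/3$ and $k_n=\tilde\kappa_1(r,\delta,n)$. The loss $e(k_n)$ is at most $1$, and it exceeds $h/3$ with probability at most $h/3$. Thus, (2) gives $\mathcal E\{H(1/n)\}\le k_n/n+2h/3$, and so $\liminf k_n/n\ge h/3>0$. ∎

We turn to heavy tails. If $x$ is in the domain of attraction of a stable law of index $0<\alpha<2$, then $t^\alpha G(t)$ varies slowly at infinity [8, Sec. XVII.5]. This standard description of the hypothesis is also the one adopted in [2]. We use only that $G$ is positive and

$$\lim_{t\to\infty}\frac{G(2t)}{G(t)}=2^{-\alpha}. \tag{6}$$

The following is the main theorem of [2].

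*Theorem 2:* Every distribution in the domain of attraction of a stable law of index $0<\alpha<1$ is $\ell_1$-compressible.

*Proof:* By (6), $2^jG(2^j)$ eventually grows geometrically. As $G$ is monotone, $tG(t)\to\infty$. Hence, for every $c>0$,

$$P(S_n\le cn)\le P\big(\max_{i\le n}y_i\le cn\big)=(1-G(cn))^n\le e^{-nG(cn)}\to0. \tag{7}$$

Thus, $nw_1=y_1/(S_n/n)$ tends to $0$ in probability. By (4) and bounded convergence,

$$\mathcal E\{H(1/n)\}=\mathcal E\{\min(1,nw_1)\}\to0. \tag{8}$$

For each $0<\epsilon\le1-r$, Lemma 2 with $\tau=1/n$ now gives $\tilde\kappa_1(r,\delta,n)\le\epsilon n$ for all large $n$. ∎

The hypothesis served only to show that $S_n/n\to\infty$ in probability. The strong law gives this whenever the mean is infinite. Together with Theorem 1, applied to $|x|^p$, we recover the i.i.d. case of the criterion in [4], [5].

*Corollary 1:* Let $p>0$ and $P(x\ne0)>0$. The distribution of $x$ is $\ell_p$-compressible if and only if $\mathcal E\{|x|^p\}=\infty$.

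To obtain a number of terms independent of $n$, we keep $\tau$ fixed instead of taking $\tau=1/n$. We need a simple form of Potter's bound [9, Th. 1.5.6], which is proved in the Appendix.

*Lemma 3:* If (6) holds and $\beta>\alpha>0$, then there is a constant $C>0$ such that

$$G(su)\le Cs^{-\beta}G(u)\qquad\text{for all } u\ge0,\ 0<s\le1. \tag{9}$$

*Theorem 3:* Suppose that (9) holds with $0<\beta<1$, as it does for every $\beta\in(\alpha,1)$ under the hypothesis of Theorem 2. Then, for all $n\ge1$ and $r,\delta\in[0,1)$,

$$\tilde\kappa_1(r,\delta,n)\le\left(\frac{C}{(1-\beta)(1-\delta)(1-r)^{\beta}}\right)^{\frac1{1-\beta}}. \tag{10}$$

*Proof:* Let $M=\max(0,y_2,\dots,y_n)$, which is independent of $y_1$ and at most $S_n$. No two terms can each exceed all the others, so $P(y_1>M)\le1/n$ by symmetry. Conditioning on $M$ and using (9), we get for $0<s\le1$

$$P(w_1>s)\le P(y_1>sM)\le Cs^{-\beta}P(y_1>M)\le\frac{Cs^{-\beta}}{n}. \tag{11}$$

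For $s>1$, the left side is zero. The factor $n$ in (4) therefore cancels:

$$\mathcal E\{H(\tau)\}=n\int_0^\tau P(w_1>s)\,ds\le\frac{C\tau^{1-\beta}}{1-\beta}. \tag{12}$$

Choose $\tau$ so that the last expression equals $(1-\delta)(1-r)$. Lemma 2 with $\epsilon=1-r$ gives $\tilde\kappa_1(r,\delta,n)\le(1-r)/\tau$, which is (10). ∎

For a variable $x$ that is not almost surely zero, this section has established two facts:

1) its distribution is $\ell_p$-compressible exactly when $\mathcal E\{|x|^p\}=\infty$; and
2) if it is attracted to a stable law of index $\alpha<1$, then $\tilde\kappa_1(r,\delta,n)$ is bounded in $n$ for all $r,\delta\in[0,1)$.

## IV. Discussion

### A. Comparison With Earlier Proofs

The proof in [2] passes to the limit law of the order statistics and then controls an infinite random series by a Chernoff bound and a Fourier computation. Here, (7) and (8) give the stated theorem, while (11) and (12) give its stronger form at every finite $n$.

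The shortest other route that we know is the following argument in the spirit of [4], [5], which we regard as folklore. Given $\epsilon$, one selects a level $T$ with $G(T)<\epsilon$. A law of large numbers shows that, with high probability, at most $\epsilon n$ terms exceed $T$. The other terms sum to at most $nT$. A second law of large numbers, for infinite means, shows that $nT$ is negligible against $S_n$, and the two events are intersected.

The proof of Theorem 2 shares with this argument the fact that $S_n/n\to\infty$, which (7) reads off from the largest term. It dispenses with the choice of a level, the count of exceedances, and the separate bound on the remainder, since (2) accounts for the count and the remainder together. Moreover, a fixed level keeps about $nG(T)$ terms, so the folklore argument does not reach the bounded number of terms obtained in [2]. In our approach, that bound and the converse both come from the expectation (4).

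We do not reprove the almost sure error curves of [4] or the results of [5] for dependent sequences.

### B. Relation to the Hoover Index

For a nonzero sequence, $1-H(1/n)=\frac12\sum_i|w_i-1/n|$ is the Hoover, or Pietra, index of inequality. At $\tau=1/n$, Lemma 1 is the familiar description of this index as the largest gap between the Lorenz curve and the diagonal. Likewise, (5) reflects the known consistency of the sample index when the mean is finite; see [10] for both facts. The bound $P(y_1>M)\le1/n$ is the elementary estimate for the probability of a record. Our contribution is the use of these classical ingredients to reduce the results of [2] to one expectation.

### C. Examples

The generalized Pareto distribution has the tail $G(t)=(1+t/\lambda)^{-q}$. Since $\lambda+su\ge s(\lambda+u)$ for $s\le1$, it satisfies (9) with $C=1$ and $\beta=q$. For $q=1/2$, Theorem 3 gives

$$\tilde\kappa_1(r,\delta,n)\le\frac{4}{(1-\delta)^2(1-r)}\qquad\text{for every } n. \tag{13}$$

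The Cauchy distribution at $p=1$ was left open in [2]. Its first absolute moment is infinite, so it is $\ell_1$-compressible by Corollary 1, as already follows from [4].

## V. Conclusion

We proved the main theorem of [2] by adding the fraction of retained terms to the fraction of lost energy and taking one expectation. For i.i.d. variables attracted to a stable law of index below one, this expectation vanishes by bounded convergence. A fixed threshold on the shares strengthens the conclusion to an explicit bound on the number of terms, valid for all lengths.

## Appendix: Proof of Lemma 3

By (6), there is a $t_0>0$ such that $G(t)\le2^\beta G(2t)$ for all $t\ge t_0$. Put $v=\max(su,t_0)$. Since $G\le1$, we have $G(su)G(t_0)\le G(v)$. Choose the integer $j\ge0$ with $1/s\le2^j<2/s$. Then $2^jv\ge u$, and $j$ doublings give

$$G(su)\,G(t_0)\le G(v)\le2^{j\beta}G(2^jv)\le(2/s)^\beta G(u). \tag{14}$$

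This is (9) with $C=2^\beta/G(t_0)$. ∎
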